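# Best Fit bin packing: pay all debts but the largest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sgall proved that every GoodFit bin packing algorithm uses at most $\lfloor 1.7\cdot OPT+0.7\rfloor$ bins. This class contains BestFit and its bounded-space versions with at least two open bins. We give a simpler, self-contained proof of the same bound for the whole class. Each bin is assigned a debt, and a short potential argument shows that the items pay the debts of all closed bins.

## 1 Introduction

In bin packing, a sequence $I$ of items of size at most 1 has to be distributed among as few unit-capacity bins as possible. We write $OPT(I)$ for the minimum number of bins and $A(I)$ for the number used by an algorithm $A$. BestFit, which puts each item into the fullest bin that has room for it, is among the oldest algorithms for the problem; see [1] for its history.

Sgall [7] introduced the GoodFit algorithms, which have much more freedom in placing items and may also close bins along the way. He proved that all of them satisfy $A(I)\le\lfloor 1.7\cdot OPT(I)+0.7\rfloor$. His proof designates a senior bin, replaced according to a succession rule. It establishes by induction that every other open bin has one of three forms relative to the senior, and then analyzes the closing of a bin by cases. In this note we replace all of this by one short lemma, which needs no ordering of the bins and no invariant about their contents.

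The idea is as follows. A poorly filled bin has a debt, which can only shrink as the bin receives items. Items bring bonuses to a common fund, and the fund is required to cover *all debts except the largest*. A new bin then has to contribute only the smaller of two amounts: its own debt and the largest debt already present. Its first one or two items always suffice for this. The GoodFit closing rule, in turn, always selects a bin of smallest debt, and that debt is covered.

### Related results

The asymptotic ratio 1.7 of FirstFit and BestFit is due to Johnson et al. [6], and the additive term was reduced by Garey et al. [5]. Csirik and Johnson [2] obtained the same ratio for BestFit restricted to $k\ge2$ open bins. For the unrestricted FirstFit and BestFit, Dósa and Sgall [3, 4] proved the bound $\lfloor1.7\cdot OPT(I)\rfloor$, and the survey [8] gives a short proof of the asymptotic bound. The standard argument for these two algorithms pays for a bin with items of a later bin that did not fit into it, which requires the earlier bin to be still open. For the full GoodFit class, the simplest previous proof we know is the one in [7].

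Several ingredients below are borrowed, although we prove everything we use. The weight function and its bound on optimal bins (Lemma 3.2) are classical [5, 6], and we use them in the form given in [7]. Examining the first two items of a bin is also a classical idea, and it underlies [7, Lemma 3.1]. Amortizing the bonuses with a potential, and the final count with two open bins, follow [7]. Our contribution is the choice of debts and potential, and the resulting proof of Lemma 3.1.

## 2 GoodFit algorithms

We identify an item with its size. The *load* $s(B)$ of a bin, or of any set of items, is the total size of its items. Only open bins receive items, and a closed bin is never reopened. A bin is *fresh* if it was opened by the most recent item. A GoodFit algorithm [7] is any algorithm that obeys the following two rules.

**Packing rule.** An arriving item goes

1. into any open bin of load more than $\frac12$ in which it fits;
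2. failing that, into an open bin of load at most $\frac12$ in which it fits;
3. failing that, into a new bin.

**Closing rule.** Whenever at least three bins are open, the algorithm may close one. The *candidates* are the open bins that are not fresh. The closed bin must be

1. any candidate of load at least $\frac56$;
2. failing that, a fullest candidate, if its load is more than $\frac23$;
3. failing that, any candidate of load more than $\frac12$.

The wording of the packing rule in [7] leaves out bins of load exactly $\frac12$. We treat them as the analysis there does.

Of two open bins, the later one was started by an item that did not fit into the earlier one. Hence, at all times,

$$s(B)+s(B')>1\quad\text{for any two distinct open bins }B,B'.\tag{1}$$

In particular, if at least three bins are open, a fullest candidate has load more than $\frac12$ and may be closed.

## 3 Bonuses and debts

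The *bonus* of an item is given by the nondecreasing function

$$b(a)=\begin{cases}\max\{0,\ 0.6a-0.1\}&\text{if }a\le\frac13,\\ 0.1&\text{if }\frac13<a\le\frac12,\\ 0.4&\text{if }a>\frac12.\end{cases}$$

For a set $B$ of items, $b(B)$ is the sum of their bonuses. The *debt* of a bin is

$$d(B)=\begin{cases}0.4&\text{if $B$ is fresh or }s(B)\le\frac23,\\ \max\{0,\ 1-1.2\,s(B)\}&\text{otherwise.}\end{cases}$$

The value in the second line is less than $0.2$ and is nonincreasing in the load, so the debt of a bin never increases. A closed bin $C$ has load more than $\frac12$, and therefore

$$1.2\,s(C)+d(C)\ge1.\tag{2}$$

The closing rule always selects *an open bin of smallest debt*. In its first case the debt is 0. In the second, every open bin is fresh or no fuller than the selected one. In the third, all open bins have debt $0.4$.

### The potential argument

Call an open bin *active* unless it consists of a single item of size at most $\frac12$. By (1), at most one open bin is inactive. Once active, a bin stays active until it is closed.

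**Lemma 3.1.** *In any run of a* GoodFit *algorithm on $I$, the total debt of the closed bins is at most $b(I)$.*

*Proof.* Let $\Phi$ be the sum of the debts of the active bins, with one largest term omitted. Initially $\Phi=0$, and always $\Phi\ge0$. Lowering a debt cannot increase $\Phi$. Adding a bin $B$ to the active bins raises $\Phi$, and removing it lowers $\Phi$, by exactly

$$\min\{d(B),M\},$$

where $M$ is the largest debt of the other active bins, or 0 if there are none. After an item is packed, we first update the debts and then add the receiving bin if it has just become active.

*Closing a bin $C$ lowers $\Phi$ by $d(C)$.* The bin $C$ is active, as $s(C)>\frac12$. At least three bins are open, so another one is active too. Since $C$ has the smallest debt, $d(C)\le M$.

*Activating a bin $B$ raises $\Phi$ by at most $b(B)$.* If the first item of $B$ exceeds $\frac12$, then $d(B)=0.4=b(B)$. Otherwise $B$ held a single item $a\le\frac12$ and has just received a second item $a'$, so no bin is fresh. Put $c=\min\{a,a'\}$, so that $b(B)\ge2b(c)$.

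- If $c>\frac13$, then $s(B)>\frac23$, and so $d(B)<0.2=2b(c)$.
- If $c\le\frac13$, consider any other open bin $B'$. Applying (1) just before the arrival of $a'$ gives $s(B')>1-a\ge\frac12$. Thus $B'$ had priority over $B$ in the packing rule, and $a'$ did not fit into $B'$. Together, $s(B')>1-c\ge\frac23$, and so $d(B')\le\max\{0,\ 1.2c-0.2\}=2b(c)$. Hence $M\le2b(c)$.

Each bin is activated at most once, so the increases of $\Phi$ total at most $b(I)$. As $\Phi$ starts at 0 and stays nonnegative, its decreases also total at most $b(I)$. They include the debts of all closed bins. □

It remains to bound the bonuses by the optimum, which is the classical step.

**Lemma 3.2.** *If $s(B)\le1$, then $b(B)\le0.5$.*

*Proof.* Discard the items of size at most $\frac16$, whose bonus is 0. At most five items remain, which settles the case where none exceeds $\frac12$. Otherwise one item has bonus $0.4$, and the others have total size less than $\frac12$. We show that they contribute at most $0.1$. This is clear if there is at most one of them. If there are two or more, each satisfies $b(a)\le0.6a-0.1$, so they contribute at most $0.6\cdot\frac12-0.2=0.1$. □

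**Theorem 3.3 (Sgall [7]).** *Every* GoodFit *algorithm $A$ satisfies, on every instance $I$,*

$$A(I)\le\lfloor1.7\cdot OPT(I)+0.7\rfloor\le\lceil1.7\cdot OPT(I)\rceil.$$

*Proof.* The second inequality holds because $0.7<1$. The first is trivial if $A(I)\le1$, so assume $A(I)\ge2$. Then at least two bins are open at the end. Extend the run by applying the closing rule until exactly two are open. By (1), the $A(I)-2$ closed bins have total load less than $s(I)-1$. Summing (2) over them and using Lemma 3.1, we get

$$A(I)-2<1.2\,\bigl(s(I)-1\bigr)+b(I).$$

We have $s(I)\le OPT(I)$, and Lemma 3.2 applied to the bins of an optimal packing gives $b(I)\le0.5\cdot OPT(I)$. Therefore $10\,A(I)<17\cdot OPT(I)+8$. Both sides are integers, so $A(I)\le1.7\cdot OPT(I)+0.7$, and we may round down. □

The proof also permits closing steps outside the GoodFit class. Suppose that, with at least three bins open, the algorithm closes a non-fresh bin $C$ while another open bin $B$ has $\frac12<s(B)\le s(C)$. Then (2) holds, both bins are active, and $d(C)\le d(B)$, so $\Phi$ again drops by $d(C)$. Theorem 3.3 therefore remains true when such steps are allowed as well.
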